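\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\s}{\hspace*{3ex}}
\newcommand{\rem}{\medskip\noindent{\it Remark:\/} }

\begin{document}
\title{How to Sample Perfectly from an Unknown Markov Chain\\
       Using Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how to draw an exact sample from the stationary distribution of any
irreducible Markov chain on $\{1,\dots,n\}$, given only $n$ and a routine that
simulates one step from a chosen state, while storing $O(\log n)$ bits and one
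step counter.  The algorithm reads each random value once and simulates
$O(H\log n)$ steps on average, where $H$ is the largest expected hitting time.
Earlier polynomial-time algorithms for this problem keep a table indexed by the
states.  We use read-once coupling from the past, with a coupling whose
coalescence can be tested one state at a time.  In the worst case the running
time is optimal among perfect samplers limited to $n^{1-\delta}$ bits, for any
fixed $\delta>0$.  We also treat an observer who can only watch one trajectory.
For chains with $H\le h$, where $h\ge 6n$, and for memory $S$ at least a
constant multiple of $\log h$, the observer's optimal worst-case time is
$\Theta(h(n/S+\log n))$.  Finally, a perfect sampler that runs within the mean
hitting time, as cycle popping does, needs $\Omega(n/\log^3 n)$ bits.
\end{abstract}

\section{Introduction}

Running a Markov chain takes only enough memory to hold its current state.
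Getting an exactly stationary sample seems to take much more.  Coupling from
the past (CFTP) \citep{pw96} must account for every starting state, and must be
able to recall the coins it has used.  \citet{w00} removed the second
requirement with read-once CFTP, but the first remains.  The user supplies a
representation of a set of states, and the algorithm updates it until the set is
a single point.  For monotone chains this representation is small.  For a chain
with no known structure it is a table as large as the state space.  One could
avoid the table by trying the starting states one after another on the same
coins, but then the coins must be re-read.  We show that the table and the
re-reading can be avoided together.

Throughout, $P$ is an irreducible transition matrix on $\{1,\dots,n\}$ with
$n\ge2$ and stationary distribution $\pi$.  It need not be reversible or
aperiodic.  An algorithm knows $n$, and learns about $P$ only by calling
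Step($x$), which returns a fresh draw from $P(x,\cdot)$.  Time means the number
of these calls.  With $T_y$ the hitting time of $y$, the maximum and mean
hitting times are
\[
 H=\max_{x,y}\E_xT_y,\qquad K=\sum_{x,y}\pi(x)\pi(y)\,\E_xT_y\le H .
\]
A sampler is {\it perfect\/} if for every irreducible $P$ it halts with
probability 1 and its output has distribution exactly $\pi$.

\medskip
\noindent{\bf Main Result:\ }{\it
There is a perfect sampler which
\begin{enumerate}
\item reads each random value once,
\item stores $O(\log n)$ bits together with one counter of steps, and
\item takes expected time $O(H\log n)$ on every irreducible chain.
\end{enumerate}
For any integer $h\ge 6n$, the counter can be capped so that the sampler never
uses more than $O(\log h)$ bits, remains perfect, and retains this time bound on
chains with $H\le h$.  Conversely, for fixed $\delta>0$, every perfect sampler
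that never uses more than $n^{1-\delta}$ bits takes expected time
$\Omega(h\log n)$ on some chain with $H\le h$.}
\medskip

Thus if a state is a string of $s$ bits, exact sampling needs only $O(s)$ bits
beyond those used to simulate a step, whatever the chain may be.

\citet*{agt} were the first to show that an unknown finite chain can be sampled
exactly.  \citet{aldous} gave an efficient approximate method, and \citet{lw}
an exact one with time polynomial in $H$.  The cycle-popping algorithm
\citep{w96,pw98} takes expected time $O(K)$.  It is {\it active\/}, in that it
chooses the states from which to step.  For the {\it passive\/} setting, in which
one merely watches a single trajectory, \citet{pw98} gave an algorithm whose
time is of the order of the cover time.  These polynomial-time exact algorithms
all keep information about each of the $n$ states.  To our knowledge it was not
known how much of that memory is needed.

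The table below gives our answers.  It shows the best expected time, on the
worst chain in the indicated class, that a perfect sampler with $S$ bits of
memory can achieve.  Here $h\ge6n$ and $S\ge C\log h$, with $C$ an absolute
constant, and the sampler may depend on $h$.
\begin{center}
\begin{tabular}{llll}
access & class & upper bound & lower bound\\ \hline
active & $H\le h$ & $O(h\log n)$ & $\Omega(h\log(2+n/S))$\\
passive & $H\le h$ & $O(h(n/S+\log n))$ & $\Omega(h(n/S+\log n))$\\
active & $K\le h$ & $O(hn)$ & $\Omega(hn/(S\log^3 n))$
\end{tabular}
\end{center}
In terms of $H$, an active sampler pays a factor of order $\log n$ for giving up
its table.  A passive sampler has a time--memory tradeoff, which the second row
determines up to a constant factor.  By the third row, the memory used by cycle
popping is necessary for its running time, up to logarithmic factors.

All these times are at least of order $n$, so the new sampler does not compete
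with CFTP on a huge state space that comes with a good coupling.  Faster exact
samplers also exist when something is promised about the chain, such as a bound
on its mixing time together with access to its matrix \citep{glmp}, or a lower
bound on the chance of stepping to a given state \citep*{ldl}.  We will see that
a sampler with bounded memory and access only to Step cannot get below $n-1$
steps, even if it need only be exact on some open set of chains.

We review the background in \sref{background}.  The new coupling is in
\sref{descent}, and its performance is analyzed in \sref{performance}.  Passive
sampling is the subject of \sref{passive}.  In \sref{must} we identify what any
perfect sampler has to observe, and in \sref{lower} we deduce the three lower
bounds.

\section{Background on read-once CFTP and hitting times}
\label{sec:background}

Read-once CFTP works with a random map $F$ of the state space and a random flag.
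The map preserves $\pi$, meaning that $\sum_x\pi(x)\Pr[F(x)=y]=\pi(y)$.  The
flag is raised with some probability $p>0$, and only when $F$ is constant.  A
{\it composite map procedure\/} generates a fresh copy of this pair, applies $F$
to one given state, and reports the flag.

\begin{lemma}[\citealp{w00}]\label{lem:rocftp}
Apply independent copies of such a map in succession to an arbitrary state.  The
states occupied just before the second, third, \dots\ flagged maps are
independent draws from $\pi$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of the value of a flagged map, and let $Q(x,y)$ be the
probability that $F(x)=y$ and the flag is down.  The rows of $Q$ sum to $1-p$,
and $\pi=p\nu+\pi Q$, so $\pi=\sum_{j\ge0}p\,\nu Q^j$.  This is the law of the
state at the end of a stretch consisting of a flagged map and the unflagged maps
that follow it.  Successive stretches are independent.
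\end{proof}

The protocol stores the current state and the previous one, and its first sample
uses $2/p$ maps on average.  Suppose that each map costs at most $c$ steps in
expectation, given everything that precedes it.  Whether a map is used is
decided before it is generated, so the first sample costs at most $2c/p$ steps
in expectation.

Write $T_A$ for the first time $t\ge0$ at which the chain is in $A$, and $T_A^+$
for the first such time $t\ge1$.  We use three identities, valid for every
finite irreducible chain \citep[Chapter 2]{af}:
\begin{align}
 \Pr\nolimits_x[T_y<T_x^+]&=\frac1{\pi(x)(\E_xT_y+\E_yT_x)} &&(x\ne y),
   \label{eq:commute}\\
 \sum_{x\in A}\pi(x)\,\E_xT_A^+&=1 &&(A\ne\emptyset),\label{eq:kac}\\
 \sum_y\pi(y)\,\E_xT_y&=K &&(\text{every }x).\label{eq:target}
\end{align}
We also use the bound of \citet{matthews}: from any start, the expected time to
visit all of $j$ given states is at most $H(1+\ln j)$.

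\section{Coalescence without sets}
\label{sec:descent}

Fix $\varepsilon\in(0,1/2]$ and a linear order $\prec$ on the states.  In an
{\it alarmed walk\/}, before each step an alarm rings with probability
$\varepsilon$, and the walk stops at the first ring.  Started from $x$, it stops
at a state with law $R(x,\cdot)$, where
\[
 R=\sum_{t\ge0}\varepsilon(1-\varepsilon)^tP^t,\qquad \pi R=\pi .
\]
A {\it descent\/} from $i$ is an alarmed walk from $i$ that is cut short as soon
as it arrives at a state $\prec i$.  The descent from the least state can end
only with a ring.

Run an independent descent from every state $i$, and let $x_i$ be its endpoint.
Define a random map, by induction along $\prec$, through
\[
 F(i)=\begin{cases} x_i&\text{if the descent from $i$ ended with a ring,}\\
                    F(x_i)&\text{otherwise.}\end{cases}
\]
Raise the flag if the only descent to end with a ring is the one from the least
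state.  We call this the {\it descent coupling\/}.  The procedure Sweep in
Figure~\ref{fig:descent} implements it.

\begin{figure}[htb]
\begin{tabbing}
Descend ($i,\varepsilon$)\\
\s $x:=i$\\
\s {\tt while not} $x\prec i$\\
\s\s with probability $\varepsilon$, {\tt return} ($x$, true)\\
\s\s $x:=$ Step($x$)\\
\s {\tt return} ($x$, false)\\[6pt]
Sweep (State, $\varepsilon$)\\
\s Flag := true; \ Settled := false\\
\s {\tt for} each state $i$, in decreasing order under $\prec$\\
\s\s ($x$, Rang) := Descend($i,\varepsilon$)\\
\s\s {\tt if} Rang and $i$ is not the least state\\
\s\s\s Flag := false\\
\s\s {\tt if} State $=i$ and {\tt not} Settled\\
\s\s\s State := $x$; \ Settled := Rang\\
\s {\tt return} (State, Flag)\\[6pt]
DescentMap (State)\\
\s choose a fresh random order $\prec$ as in \sref{performance}\\
\s call Descend($i,0$) for every $i$ but the least; let $N$ be the total number of steps\\
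\s {\tt return} Sweep(State, $1/(2N)$)
\end{tabbing}
\caption{A composite map procedure for an arbitrary irreducible chain.}
\label{fig:descent}
\end{figure}

\begin{lemma}\label{lem:descent}
For each $i$, the law of $F(i)$ is $R(i,\cdot)$.  The flag is raised with
positive probability, and when it is raised $F$ is constant.  The procedure
Sweep returns $F(\text{\rm State})$ and the flag.
\end{lemma}

\begin{proof}
We prove the first claim by induction along $\prec$.  It is immediate for the
least state.  Suppose an alarmed walk from $i$ first arrives below $i$ at $x$,
with no ring so far.  By the strong Markov property and the independence of the
rings, its final position has conditional law $R(x,\cdot)$.  By induction $F(x)$
has this law too.  Moreover $F(x)$ depends only on descents from states below
$i$, so it is independent of the descent from $i$.  Replacing the rest of the
walk by $F(x)$ therefore leaves the law of the final position unchanged.

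By irreducibility, each state but the least has a positive chance of descending
without a ring.  If they all do, induction shows that $F$ takes everywhere the
value it has at the least state.

Finally, as long as Settled is false, each update of State preserves
$F(\text{State})$ and moves State to a smaller state, which the loop has yet to
reach.  The first update that comes with a ring sets State to this value of $F$,
and there are no later updates.
\end{proof}

Once a descent is over, nothing about it is kept except its effect on State and
on two bits.  Since $F$ preserves $\pi$ for each fixed $\prec$ and
$\varepsilon$, it still does so if these are chosen at random beforehand.  The
procedure DescentMap sets $\varepsilon$ from a pilot run with the alarm turned
off.  This use of an independent pilot is taken from the composite map of
\citet{w00}.  By Lemmas \ref{lem:rocftp} and \ref{lem:descent}, read-once CFTP
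with DescentMap is a perfect sampler.

\rem The alarm lets walks merge when they reach the same state at different
times, as in a shift-coupling \citep{at}.  Random alarms and random deaths
already play this role in \citet{pw98} and \citet{w96}.  Walking until a smaller
element turns up is the usual way to find cycle leaders when permuting an array
in place; see \citet*{fmp}.

\section{Performance of the descent coupling}
\label{sec:performance}

\subsection*{The choice of order}

For any order the pilot count satisfies $\E N\le nH$.  On a directed cycle
ordered the wrong way, this is the true order of magnitude.  A random order does
much better because of the following inequality.

\begin{lemma}\label{lem:kac}
For every set $A$ of at least two states,
$\sum_{i\in A}\E_iT_{A\setminus\{i\}}\le2H$.
\end{lemma}

\begin{proof}
Let $e_i$ be the probability that the chain started at $i$ is not at $i$ at time
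$T_A^+$.  Conditioning on the state at that time gives
$\E_iT_{A\setminus\{i\}}=\E_iT_A^+/e_i$.  For any other $j\in A$,
equation \eqref{eq:commute} gives
$e_i\ge\Pr_i[T_j<T_i^+]\ge1/(2H\pi(i))$.  Now sum over $i$ and use
\eqref{eq:kac}.
\end{proof}

Suppose for the moment that $\prec$ is uniformly random.  Given the set $A$ of
the $j$ least states, the greatest of them is uniform in $A$.  By
Lemma~\ref{lem:kac} its pilot descent has mean length at most $2H/j$.  Summing
over $2\le j\le n$ gives $\E N\le2H\ln n$.

There is a second way to compute this mean.  Let $V_t$ be the set of states that
a trajectory visits at times $0,\dots,t$.  The pilot makes more than $t$ steps
from $i$ exactly when $i$ is least in $V_t$ but not least overall.  Hence
\begin{equation}\label{eq:range}
 \sum_i\sum_{t\ge0}\E_i\!\left[\frac1{|V_t|}-\frac1n\right]\le2H\ln n .
\end{equation}

We cannot store a uniformly random order, so we use a hash function, as in the
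approximately min-wise independent families of \citet{indyk}.  Let $q$ be the
power of 2 with $n\le q<2n$, and identify the field of $q$ elements with
$\{0,\dots,q-1\}$.  Let $g$ be a polynomial of degree at most 4 with independent
uniform coefficients.  Order the states $i$ by the value of $g(i-1)$, breaking
ties by $i$.  This is the order used in DescentMap.  It takes $5\log_2q$ bits to
store, and the values assigned to any five or fewer states are independent and
uniform.

\begin{lemma}\label{lem:hash}
For this order, $\E N\le(36\ln n+18)H$.
\end{lemma}

\begin{proof}
We first show that for a fixed set $V$ and $i\in V$,
\begin{equation}\label{eq:minwise}
 \Pr[i\text{ is least in }V]\le9/|V| .
\end{equation}
We may assume $|V|\ge2$.  Given that $i$ has value $v$, the number $X$ of states
in $V$ with a smaller value is a sum of 4-wise independent indicators, with mean
$\mu=(|V|-1)v/q$.  Thus $\E(X-\mu)^4\le\mu+3\mu^2$, and Markov's inequality
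gives $\Pr[X=0]\le\min(1,4/\mu^2)$.  This bound decreases in $v$, so its average
over $v$ is at most
\[
 \frac1q+\frac1{|V|-1}\int_0^\infty\min(1,4/\mu^2)\,d\mu
 =\frac1q+\frac4{|V|-1}\le\frac9{|V|} .
\]

Now realize the pilot descent from $i$ as the beginning of an infinite
trajectory that is independent of the order.  While $|V_t|\le n/2$, the
conditional probability that the descent makes more than $t$ steps is at most
$9/|V_t|\le18(1/|V_t|-1/n)$.  By \eqref{eq:range}, these times contribute at most
$36H\ln n$ to $\E N$.  At the first time when $|V_t|>n/2$, the descent is still
running with probability at most $18/n$, by \eqref{eq:minwise}.  If it is, it
ends no later than the next visit to the least state, which takes at most $H$
further steps on average.  Summed over $i$, this contributes at most $18H$.
\end{proof}

\subsection*{Expected running time}

Let $N'$ be the number of steps that the descents in Sweep, other than the last,
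would take if their rings were ignored.  Given the order, $N$ and $N'$ are
independent and identically distributed.  Since $(1-1/(2N))^N\ge1/2$,
\begin{equation}\label{eq:flag}
 p=\E\left[(1-1/(2N))^{N'}\right]\ge\tfrac12\Pr[N'\le N]\ge\tfrac14 .
\end{equation}
The last descent takes fewer than $2N$ steps on average, given $N$.  One call to
DescentMap therefore costs at most $4\,\E N$ steps on average.  The first sample
costs at most $32\,\E N$, which is $O(H\log n)$ by Lemma~\ref{lem:hash}.

\subsection*{Memory}

The sampler holds a constant number of states and field elements, a few bits,
and the counter $N$.  The next state in decreasing order can be found by scanning
the states, which takes $O(\log n)$ bits and no calls to Step.  A coin of bias
$1/(2N)$ can be made from fair bits by rejection, using $O(\log(2N))$ bits.

To bound the memory on every run, stop the counter when it reaches
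$B=\lceil4(36\ln n+18)h\rceil$.  This changes only the choice of $\varepsilon$,
so the sampler remains perfect on all irreducible chains.  If $H\le h$, then
$\Pr[N'>B]\le1/4$, and in place of \eqref{eq:flag} we have
\[
 p\ge\tfrac12\Pr[N'\le\min(N,B)]\ge\tfrac18 .
\]
The bound on the cost of a map is unchanged.  This proves the algorithmic half of
the main result.

\rem An implementation need not scan.  Unless $g$ is constant, the states can be
listed in order by solving $g(x)=v$ for each $v$ in turn, at a cost
polylogarithmic in $n$ per equation \citep{berlekamp}.

\subsection*{Mean hitting time}

A rarely visited state can make $H$ far larger than $K$.  If a bound $K\le h$ is
known, a different choice of order removes the dependence on $H$.

\begin{theorem}\label{thm:mean}
For each integer $h\ge6n$ there is a perfect sampler with $O(\log h)$ bits whose
expected time is $O(hn)$ on chains with $K\le h$.
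\end{theorem}

\begin{proof}
We first check that $R(1,\cdot)$ is within $\varepsilon K$ of $\pi$ in total
variation.  Draw $Y$ from $\pi$, independently of the walk, and ignore all rings
before time $T_Y$.  The walk then stops with law $\pi R=\pi$.  By
\eqref{eq:target}, the probability that any ring was ignored is at most
$\varepsilon K$.

Take $\varepsilon=1/(4hn)$.  For each map, run an alarmed walk from state 1, put
its endpoint $r$ first in the order, order the other states numerically, and call
Sweep.  If $r$ had law $\pi$, then by \eqref{eq:target} the descents from the
other states would take at most $nK$ steps on average, and would include a ring
with probability at most $\varepsilon nK$.  For any fixed $r$ they take at most
$n/\varepsilon$ steps on average.  For the actual law of $r$ we conclude that
$p\ge1-\varepsilon(n+1)K\ge1/2$, and that a map costs at most
$2nK+2/\varepsilon\le10hn$ steps on average.
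\end{proof}

\section{Passive sampling and PASTA}
\label{sec:passive}

A passive sampler sees one trajectory, started at a state it does not choose.
Equivalently, each call to Step after the first is made at the state returned by
the previous call.  A {\it cover detector\/} is a passive procedure which, for
every irreducible chain and starting state, halts with probability 1, and does so
only after every state has been visited.  Let $D$ be its expected time on $P$
from the worst starting state.  Then $D\ge H$.

\begin{theorem}\label{thm:detector}
Every cover detector yields a passive perfect sampler whose expected time on each
chain is at most $48D$.  The sampler uses the memory of the detector, a constant
number of states and bits, and one step counter.  Conversely, every passive
perfect sampler is a cover detector.
\end{theorem}

\begin{proof}
We adapt the cover-time map of \citet{pw98}.  Wait for state 1, run the detector,
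let $N$ be the number of steps it takes, and put $\varepsilon=1/(2N)$.  Wait for
state 1 again, call that time 0, and restart the detector.  Let $N'$ be the time
at which it halts.  At each time $t\ge0$ let an alarm ring with probability
$\varepsilon$, and watch until the first ring at a time $\ge N'$.  Define $F(i)$
to be the position at the first ring at a time $\ge T_i$.  Raise the flag if
there is no ring before time $N'$.

Given $\varepsilon$, the law of $F(i)$ is $R(i,\cdot)$, so $F$ preserves $\pi$.
Every $T_i$ is at most $N'$, so a flagged map is constant.  To evaluate $F$ at
one state we note when that state is first visited, and then record the position
at the first ring from that time on.  Each map starts afresh at state 1, so the
maps with their flags are i.i.d.  The estimate \eqref{eq:flag} applies, and a map
costs at most $2H+4D\le6D$ steps on average.  Lemma~\ref{lem:rocftp} gives the
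sampler.  The converse is proved in \sref{must}.
\end{proof}

The rings here form a discrete Poisson stream, and the identity $\pi R=\pi$ is
the statement that Poisson arrivals see time averages (PASTA) \citep{wolff}.
\citet{w00} viewed the flags of read-once CFTP as such a stream.  Our samplers
thus use PASTA twice, once to build the maps and once to choose among their
outputs.

It remains to detect covering with little memory.  For independent draws this is
the memory-bounded coupon collector problem of \citet{rz}.

\begin{lemma}\label{lem:cover}
For $1\le m\le n$ there is a cover detector with $4m+O(\log n)$ bits and
\[
 D\le\bigl(3\lceil n/m\rceil+1+\ln(3m)\bigr)H .
\]
\end{lemma}

\begin{proof}
Split the states into $\lceil n/m\rceil$ blocks of size at most $m$, and admit
the blocks one at a time.  A state is {\it pending\/} from the admission of its
block until it is next visited.  Its {\it age\/} is the number of blocks admitted
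after its own.  Let $\Phi$ be the sum of $2^{\text{age}}$ over the pending
states.  Admit the next block whenever $\Phi\le m$, and halt when no blocks
remain and nothing is pending.

An admission doubles $\Phi$ and then adds at most $m$, so $\Phi\le3m$ always.
Given the number of admitted blocks, the number of possible pending sets is
therefore at most
\[
 \sum_{\text{all sets}}2^{3m-\Phi}
 \le2^{3m}\prod_{a\ge0}\bigl(1+2^{-2^a}\bigr)^m=2^{4m}.
\]
Consider the wait from one admission to the next, and measure hitting times from
its start.  Throughout the wait $\Phi>m$.  So $m$ times its length is at most
$\sum_x2^{\text{age}(x)}T_x$, where the sum is over the states pending at its
start.  Its expected length is thus at most $3H$.  After the last admission at
most $3m$ states are pending, and Matthews's bound applies.
\end{proof}

Take $m=\min(n,\lfloor S/8\rfloor)$.  Cap the counter at four times the bound in
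Lemma~\ref{lem:cover}, rounded up, with $h$ in place of $H$.  As in
\sref{performance}, the sampler stays perfect, and $p\ge1/8$ when $H\le h$.  If
$S\ge C\log h$ with $C$ large enough, the sampler fits in $S$ bits.  Its expected
time on these chains is $O(h(n/S+\log n))$.

\section{What a perfect sampler must see}
\label{sec:must}

For the lower bounds we allow a sampler unlimited computation between calls to
Step, and charge only for what it carries from one call to the next.  An
{\it $S$-bit sampler\/}, where $S$ is a positive integer, has at most $2^S$
configurations and starts in a random one.  A configuration either is final and
names an output, or names a state $x$ at which to call Step.  In the latter case,
the law of the next configuration depends only on the present configuration and
the answer $y$.  We then say that the transition $x\to y$ has been observed.

A {\it segment\/} is a finite sequence of configurations and answers in which
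each change of configuration has positive probability given the answer.  The
answers themselves are arbitrary.  A {\it run\/} is a segment from a possible
starting configuration to a final one.  A set $U$ of states is {\it closed\/} in
a segment if no transition observed in it goes from $U$ to the complement of $U$.

It is a familiar point that a sampler for an unknown chain cannot ignore any
state; see \citet{aldous} and \citet{pw98}.  We need the version for sets, which
holds regardless of memory.

\begin{lemma}\label{lem:closed}
Suppose a sampler is exact for every transition matrix with positive entries.
In a run with output $r$, every nonempty closed set contains $r$.
\end{lemma}

\begin{proof}
Let $U$ be nonempty and closed, with $r\notin U$.  For $0<\eta<1$ define a chain
as follows.  From outside $U$ it moves to a uniform state.  From inside $U$ it
moves to a uniform state with probability $\eta$, and otherwise to a uniform
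state of $U$.  Each transition observed in the run has probability at least
$1/n$, so the probability of outputting $r$ is bounded below, independently of
$\eta$.  But balancing the flows into and out of $U$ gives
$\pi(U^c)|U|=\eta\,\pi(U)|U^c|$.  Hence $\pi(r)\le\eta n$, which is a
contradiction for small $\eta$.
\end{proof}

Taking $U$ to be a singleton shows that the run steps from every state other than
$r$.  Taking $U$ to be the complement of $\{r\}$ shows that it steps into $r$.
This proves the converse in Theorem~\ref{thm:detector}.  It also shows that
bounded memory limits the use of promises.

\begin{corollary}
Suppose a sampler with finitely many configurations is exact on a nonempty open
set of transition matrices.  Then every run calls Step at $n-1$ or more different
states.
\end{corollary}

\begin{proof}
For all positive matrices $P$, the configurations form a finite Markov chain with
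the same possible moves.  The sampler halts with probability 1 for some positive
$P$, so it does for all of them.  By Cramer's rule its output probabilities are
rational functions of $P$, as for the finite-state coin simulators of \citet{mp}.
The entries of $\pi$ are rational functions too.  They agree on an open set, and
hence for all positive $P$.  Now apply Lemma~\ref{lem:closed}.
\end{proof}

Memory enters the remaining arguments through splicing.  For configurations $a$
and $b$, let $\cF_{ab}$ be the family of sets that are closed in {\it some\/}
segment from $a$ to $b$.  This family depends only on the sampler, and there are
at most $4^S$ such families.

\begin{lemma}\label{lem:splice}
Cut a run of a perfect sampler, with output $r$, at configurations
$a_0,\dots,a_E$, where $a_0$ is its first and $a_E$ its last.  For each nonempty
set $U$ not containing $r$, there is an $e$ with $U\notin\cF_{a_{e-1}a_e}$.
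\end{lemma}

\begin{proof}
Otherwise choose for each $e$ a segment from $a_{e-1}$ to $a_e$ in which $U$ is
closed.  Their concatenation is a run that contradicts Lemma~\ref{lem:closed}.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We cut a run into epochs and use a union bound over configurations to limit the
progress made in each, following the general plan of \citet{bc}.  Progress is
measured by how many sets lie outside $\cF_{ab}$.  Throughout, $h\ge6n$, and $c$
denotes a positive absolute constant.

Our hard chains have sticky states, which we call {\it hubs\/}.  A step from a
hub is an {\it exit\/} with probability $1/M$, and otherwise stays put.  The
expected time is therefore at least $M$ times the expected number of exits.

\subsection*{Active samplers}

\begin{theorem}\label{thm:active}
Every $S$-bit perfect sampler takes expected time at least $c\,h\log(2+n/S)$ on
some chain with $H\le h$.
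\end{theorem}

The idea is that closed sets of every size must be ruled out, and that one epoch
can deal with only a bounded number of scales.  To separate the scales we use the
following lemma.  The correlation inequality in its proof is standard; compare
\citet*{dks}.

\begin{lemma}\label{lem:scales}
Let $Z_1,Z_2,\dots$ be independent uniform states, and put
$U_s=\{Z_1,\dots,Z_{4^s}\}$.  For a family $\cF$ of sets, let $X$ be the number
of $s\in\{0,\dots,L-1\}$ with $U_s\notin\cF$.  Then $\Pr[X=0]\le3/\E X$.
\end{lemma}

\begin{proof}
Let $f_s$ be the indicator that $U_s\notin\cF$, and fix $s<t$.  Split
$Z_1,\dots,Z_{4^t}$ into $4^{t-s}$ consecutive groups of size $4^s$.  Let $g_j$
be the conditional expectation of $f_t$ given the $j$th group.  The $g_j$ are
independent, they have equal variances because $f_t$ is symmetric, and
$\Cov(f_t,g_j)=\Var g_j$.  Hence
\[
 0\le\Var\Bigl(f_t-\sum_jg_j\Bigr)=\Var f_t-4^{t-s}\Var g_1 .
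\]
Since $f_s$ depends only on the first group,
\[
 \Cov(f_s,f_t)=\Cov(f_s,g_1)\le2^{s-t}\,\frac{\Var f_s+\Var f_t}2 .
\]
Summing gives $\Var X\le3\sum_s\Var f_s\le3\,\E X$.  Now use Chebyshev's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
Arrange the states on a directed cycle, and make $k$ of them hubs with
$M=h/(2k)$.  The chain advances one place on each exit from a hub, and on every
step from any other state.  Then $H\le n+kM\le h$.  By Lemma~\ref{lem:closed},
every run on this chain has at least $k-1$ exits.  Taking $k=2$ gives the lower
bound $h/4$, which suffices if $S>n/100$.

Assume then that $S\le n/100$.  Let $k$ be the least even integer greater than
$S$, so that $k\le3S$.  Let $L$ be the largest integer for which $\ell=4^{L-1}$
satisfies $k\ell^2\le n/2$.  Then $L\ge\log_{16}(n/(6S))\ge1$.  Put the hubs at
positions $\ell,2\ell,\dots,k\ell$ of the cycle, and assign the states to the
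positions uniformly at random.

Let $X_{ab}$ be the variable of Lemma~\ref{lem:scales} for the family
$\cF_{ab}$.  Call the pair $(a,b)$ {\it heavy\/} if $\E X_{ab}>384$.  Call a hub
{\it quiet\/} for $(a,b)$ if the arcs of $1,4,\dots,4^{L-1}$ states that end at
the hub all belong to $\cF_{ab}$.

Fix a heavy pair, and reveal the assignment $\ell$ positions at a time.  Given
the earlier positions, read the $\ell$ states that end at the next hub in reverse
order.  They are distributed as $Z_1,\dots,Z_\ell$ conditioned to be distinct and
unused.  That condition has probability at least $1-k\ell^2/n\ge1/2$.  By
Lemma~\ref{lem:scales}, the hub is quiet with conditional probability at most
$2\cdot3/384=1/64$.  So the probability that $k/2$ or more hubs are quiet is at
most $2^k\,64^{-k/2}=4^{-k}$.  There are at most $4^S<4^k$ pairs.  We can
therefore fix an assignment under which every heavy pair has fewer than $k/2$
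quiet hubs.

Take any run on this chain, with output $r$.  Cut it after every $k/2$ exits, and
let $E$ be the number of resulting epochs.  In an epoch from $a$ to $b$, at least
$k/2$ hubs have no exit.  Every arc ending at such a hub is closed in the epoch,
so the hub is quiet for $(a,b)$.  Hence $(a,b)$ is not heavy.  On the other hand,
by Lemma~\ref{lem:splice}, each $U_s$ that misses $r$ lies outside the family of
some epoch.  Keeping the run fixed and averaging over the $Z$'s gives
\[
 384E\ \ge\ \sum_{s=0}^{L-1}\Pr[r\notin U_s]\ \ge\ L(1-\ell/n)\ \ge\ L/2 .
\]
The run has at least $\max(k-1,(E-1)k/2)\ge kE/4$ exits.  This holds for every
run, so the expected time is at least $MkL/3072=hL/6144$.
\end{proof}

For $S\le n^{1-\delta}$ this is the converse half of the main result.

\subsection*{Passive samplers}

For passive samplers it is enough to look at singletons.  The argument is in
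essence the coupon collector bound of \citet{rz}.

\begin{theorem}
Every passive $S$-bit perfect sampler takes expected time at least
$c\,h(n/S+\log n)$ on some chain with $H\le h$.
\end{theorem}

\begin{proof}
Make every state a hub with $M=h/n$, and let each exit lead to a uniform state,
possibly the same one.  Then $H=h$.  The sampler must visit every state, which
takes expected time $h\sum_{j=1}^{n-1}1/j\ge h\ln n$.

Cut the run after every $\lfloor n/2\rfloor$ exits, and put
$J_{ab}=\{x:\{x\}\notin\cF_{ab}\}$.  By Lemma~\ref{lem:splice}, the sets $J_{ab}$
of the epochs together contain at least $n-1$ states.  Condition on the past at
the start of an epoch, in configuration $a$.  If the epoch ends at $b$, then each
element of $J_{ab}$ other than the current state is among the destinations of the
next $\lfloor n/2\rfloor$ exits.  Any $j$ given states all occur among these
destinations with probability at most $(\lfloor n/2\rfloor/n)^j\le2^{-j}$.  A
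union bound over $b$ shows that the epoch has $|J_{ab}|\ge S+1+t$ with
conditional probability at most $2^{-t}$.  The conditional mean of $|J_{ab}|$ is
thus at most $S+2$.

It follows that the expected number of epochs is at least $(n-1)/(S+2)$, and that
the expected time is at least
\[
 \frac hn\Bigl\lfloor\frac n2\Bigr\rfloor\Bigl(\frac{n-1}{S+2}-1\Bigr).
\]
Together with the bound $h\ln n$, this proves the theorem.
\end{proof}

\subsection*{Mean hitting time}

\begin{theorem}\label{thm:meanlower}
Every $S$-bit perfect sampler takes expected time at least
$c\,hn/(S\log^3n)$ on some chain with $K\le h$.
\end{theorem}

Here each hub will have many short paths leading into it, rather than one long
one.  A hub without an exit then leaves many different sets of one size closed.

\begin{proof}
Let $k$ be the least even integer greater than $S$, and put
\[
 u=\lceil200\ln n\rceil,\qquad d=\Bigl\lfloor\frac n{200ku^2}\Bigr\rfloor,
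 \qquad M=\frac h{6k}.
\]
If $d<96u$, then $n/(S\log^3n)$ is bounded, and Theorem~\ref{thm:active}
suffices because $K\le H$.  So assume $d\ge96u$, and put $\beta=24u/d\le1/4$.
Note that $M\ge n/k\ge u$.

{\it The chain.}  In each of $k$ rounds draw a {\it center\/}, and then $d$
{\it legs\/}, each a list of $u-1$ states.  All draws are independent and
uniform.  A draw is {\it new\/} if its value has not been drawn before.  The new
centers are the hubs.  A leg is {\it kept\/} if its center and all its entries
are new.  The chain moves along each kept leg, and from the last entry to the
center.  Every other state that is not a hub moves to the first hub.  An exit
leads to a uniform state.  This chain is irreducible.

The exits cut a trajectory into independent tours, whose mean length $\tau$ lies
between $M$ and $M+u\le2M$.  Let $p_y$ be the probability that a tour visits $y$.
Put $m_y=M$ for hubs and $m_y=1$ otherwise.  Then $\pi(y)=p_ym_y/\tau$, and
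$\E_xT_y\le2M+\tau/p_y$ by Wald's identity.  Hence
$K\le3\sum_ym_y\le3(kM+n)\le h$, whatever the draws were.

{\it Heavy pairs.}  Let $\mu$ be the uniform measure on $u$-tuples of states.
For a pair $(a,b)$, let $\cB$ be the set of tuples whose entries are distinct and
form a set outside $\cF_{ab}$.  Call the pair {\it heavy\/} if
$\mu(\cB)\ge\beta$.  Say that a round {\it succeeds\/} for the pair if its center
and one of its kept legs form a tuple in $\cB$.  We claim that for a fixed heavy
pair,
\begin{equation}\label{eq:rounds}
 \Pr[\text{at least $k/2$ rounds fail}]\le2\cdot4^{-k}.
\end{equation}

Let $w(x)\le u/n$ be the measure of the tuples in $\cB$ that contain $x$, and let
$W$ be the sum of $w$ over all the draws.  There are at most $kdu$ draws, and
each contributes $u\mu(\cB)/n$ on average, so $\E W\le\mu(\cB)/200$.  Using
$e^y\le1+2y$ on $[0,1]$ gives $\E e^{nW/u}\le e^{2n\E W/u}$.  Therefore
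\[
 \Pr[W\ge\mu(\cB)/2]\le e^{-0.49\,n\beta/u}\le4^{-k},
\]
since $n\beta/u=24n/d\ge4800k$.  At the start of a round, let $\cB'$ consist of
the tuples in $\cB$ that avoid all earlier draws.  Outside the event just
bounded, $\mu(\cB')\ge\beta/2$ in every round.

Now condition on the earlier rounds, and suppose $\mu(\cB')\ge\beta/2$.  Let
$\theta(z)$ be the probability that a random leg {\it completes\/} $z$, meaning
that $z$ followed by the leg lies in $\cB'$.  Call $z$ {\it rich\/} if
$\theta(z)\ge\beta/(4u)$.  The round can fail only in the following three ways.
\begin{enumerate}
\item The center is not rich.  The set $\cB'$ is symmetric, so its tuples with an
entry that is not rich have measure at most $\beta/4$.  The fraction $\rho$ of
rich states thus satisfies $\rho^u\ge\beta/4\ge1/n$.  Hence
$1-\rho\le(\ln n)/u\le1/200$.
\item The center is rich, but no leg completes it.  This has probability at most
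$e^{-d\beta/(4u)}=e^{-6}<1/200$.
\item The first completing leg shares a state with an earlier leg of the round.
Given the center, the probability that leg $t$ is the first to complete it and
meets a given earlier leg is at most $(1-\theta)^{t-2}\,\theta\,u^2/n$.  Summing
over both legs gives at most $du^2/n\le1/200$.
\end{enumerate}
The total is less than $1/64$.  So the probability that $k/2$ or more rounds both
start with $\mu(\cB')\ge\beta/2$ and fail is at most $2^k\,64^{-k/2}=4^{-k}$.
This proves \eqref{eq:rounds}.

{\it Counting epochs.}  Since $4^S\cdot2\cdot4^{-k}<1$, we can fix the draws so
that more than $k/2$ rounds succeed for every heavy pair.  Take any run on this
chain, with output $r$, and cut it into $E$ epochs after every $k/2$ exits.  A
kept leg together with its hub is closed in any epoch in which that hub has no
exit.  If an epoch went from $a$ to $b$ with $(a,b)$ heavy, more than $k/2$
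different hubs would thus need an exit during it, which is impossible.

The tuples whose entries are distinct and different from $r$ have measure at
least $1-u^2/n\ge1/2$.  By Lemma~\ref{lem:splice}, each lies in the set $\cB$ of
some epoch.  Hence $E\ge1/(2\beta)=d/(48u)\ge2$, and the run has at least
$(E-1)k/2\ge kE/4$ exits.  The expected time is at least
\[
 \frac{Mk}4\cdot\frac d{48u}\ \ge\ \frac h{24}\cdot\frac n{19200\,ku^3},
\]
and $k\le3S$.
\end{proof}

\rem These bounds reflect the demand for exactness.  When $K\le h$, the estimate
in the proof of Theorem~\ref{thm:mean} shows that one alarmed walk with
$\varepsilon=\eta/h$ comes within $\eta$ of $\pi$.  For fixed $\eta$ it takes
$O(h)$ steps, passively and with logarithmic memory.

\section{Summary and open problems}

With the descent coupling, read-once CFTP applies to every finite irreducible
chain without storing a set of states.  The resulting time $O(H\log n)$ is
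optimal in the worst case for memory up to $n^{1-\delta}$.  For a passive
observer, perfect sampling is equivalent to detecting that the states have been
covered, and we have found the worst-case tradeoff between time and memory up to
a constant factor.

Three questions remain.  Is the bound $h\log(2+n/S)$ of
Theorem~\ref{thm:active} attained when $S$ is close to $n$?  Is the bound of
Theorem~\ref{thm:meanlower} attained, up to logarithmic factors, for all $S$
between $\log h$ and $n$?  And can the counter be eliminated, so that a single
automaton with $n^{O(1)}$ configurations runs in time $O(H\log n)$ however large
$H$ is?

\begin{thebibliography}{99}\small

\bibitem[Aldous(1995)]{aldous}
D.~Aldous. On simulating a Markov chain stationary distribution when transition
probabilities are unknown. In {\it Discrete Probability and Algorithms}, IMA
Volumes 72, pages 1--9. Springer, 1995.

\bibitem[Aldous and Fill(2002)]{af}
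D.~Aldous and J.~A. Fill. {\it Reversible Markov Chains and Random Walks on
Graphs}. Unfinished monograph, 2002.

\bibitem[Aldous and Thorisson(1993)]{at}
D.~Aldous and H.~Thorisson. Shift-coupling. {\it Stochastic Process.\ Appl.},
44:1--14, 1993.

\bibitem[Asmussen et~al.(1992)Asmussen, Glynn, and Thorisson]{agt}
S.~Asmussen, P.~W. Glynn, and H.~Thorisson. Stationarity detection in the initial
transient problem. {\it ACM Trans.\ Model.\ Comput.\ Simul.}, 2:130--157, 1992.

\bibitem[Berlekamp(1970)]{berlekamp}
E.~R. Berlekamp. Factoring polynomials over large finite fields. {\it Math.\
Comp.}, 24:713--735, 1970.

\bibitem[Borodin and Cook(1982)]{bc}
A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential
model of computation. {\it SIAM J. Comput.}, 11:287--297, 1982.

\bibitem[Dembo et~al.(2001)Dembo, Kagan, and Shepp]{dks}
A.~Dembo, A.~Kagan, and L.~A. Shepp. Remarks on the maximum correlation
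coefficient. {\it Bernoulli}, 7:343--350, 2001.

\bibitem[Fich et~al.(1995)Fich, Munro, and Poblete]{fmp}
F.~E. Fich, J.~I. Munro, and P.~V. Poblete. Permuting in place. {\it SIAM J.
Comput.}, 24:266--278, 1995.

\bibitem[G\"obel et~al.(2024)]{glmp}
A.~G\"obel, J.~Liu, P.~Manurangsi, and M.~Pappik. Perfect sampling from rapidly
mixing Markov chains. arXiv:2410.00882, 2024.

\bibitem[Indyk(2001)]{indyk}
P.~Indyk. A small approximately min-wise independent family of hash functions.
{\it J. Algorithms}, 38:84--90, 2001.

\bibitem[Lee et~al.(2014)Lee, Doucet, and {\L}atuszy\'nski]{ldl}
A.~Lee, A.~Doucet, and K.~{\L}atuszy\'nski. Perfect simulation using atomic
regeneration with application to Sequential Monte Carlo. arXiv:1407.5770, 2014.

\bibitem[Lov\'asz and Winkler(1995)]{lw}
L.~Lov\'asz and P.~Winkler. Exact mixing in an unknown Markov chain.
{\it Electron.\ J. Combin.}, 2:R15, 1995.

\bibitem[Matthews(1988)]{matthews}
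P.~Matthews. Covering problems for Markov chains. {\it Ann.\ Probab.},
16:1215--1228, 1988.

\bibitem[Mossel and Peres(2005)]{mp}
E.~Mossel and Y.~Peres. New coins from old: computing with unknown bias.
{\it Combinatorica}, 25:707--724, 2005.

\bibitem[Propp and Wilson(1996)]{pw96}
J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and
applications to statistical mechanics. {\it Random Structures Algorithms},
9:223--252, 1996.

\bibitem[Propp and Wilson(1998)]{pw98}
J.~G. Propp and D.~B. Wilson. How to get a perfectly random sample from a generic
Markov chain and generate a random spanning tree of a directed graph.
{\it J. Algorithms}, 27:170--217, 1998.

\bibitem[Raz and Zhan(2020)]{rz}
R.~Raz and W.~Zhan. The random-query model and the memory-bounded coupon
collector. In {\it Innovations in Theoretical Computer Science}, 2020.

\bibitem[Wilson(1996)]{w96}
D.~B. Wilson. Generating random spanning trees more quickly than the cover time.
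In {\it Proc.\ 28th ACM Symposium on Theory of Computing}, pages 296--303, 1996.

\bibitem[Wilson(2000)]{w00}
D.~B. Wilson. How to couple from the past using a read-once source of randomness.
{\it Random Structures Algorithms}, 16:85--113, 2000. arXiv:math/9910050.

\bibitem[Wolff(1982)]{wolff}
R.~W. Wolff. Poisson arrivals see time averages. {\it Oper.\ Res.}, 30:223--231,
1982.

\end{thebibliography}
\end{document}
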